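# The Value of the Covariance Matrix in Large Portfolio Allocation: A Synthetic Regression Approach

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Much of the work on large portfolio allocation goes into estimating the covariance matrix. We ask how much such work can gain. Returns are iid Gaussian, the investor holds an arbitrary prior on the optimal weights, and the squared maximum Sharpe ratio per period is at most a known constant $\theta$. The benchmark is the best rule that holds the same prior, has $m$ observations, and is told the true covariance matrix. We construct a synthetic regression portfolio that is told nothing about that matrix. With $\kappa m$ observations, for any $\kappa>1+2\theta$, it reaches the benchmark's expected Sharpe ratio to within any fixed tolerance once $m$ is large. The result is uniform over the number of assets, the prior and the covariance matrix, and it needs no sparsity, factor structure or eigenvalue condition. No factor below $1+\theta$ has this property. We also find the exact factor for regression of a suitable constant on returns under a convex constraint, subject to a degrees-of-freedom condition.

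**KEYWORDS:** Covariance matrix; Exponential weights; Portfolio allocation; Sharpe ratio; Synthetic regression

## 1. Introduction

The mean-variance portfolio of Markowitz (1952) depends on the mean $\boldsymbol\mu$ and covariance matrix $\Sigma$ of $p$ asset returns. With few assets, errors in the mean matter most (Merton 1980; Chopra and Ziemba 1993). When $p$ is comparable to the sample size $n$, errors in the sample covariance matrix also damage the plug-in portfolio severely (Kan and Zhou 2007; El Karoui 2010). This has motivated a large literature on covariance estimation, including Fan, Fan, and Lv (2008) and Ledoit and Wolf (2017).

A second literature places structure on the portfolio weights and estimates them by regression (Britten-Jones 1999; Ao, Li, and Zheng 2019). Li, Huang, Yang, and Zhang (2021), our starting point, combine the two approaches. They build a leave-one-out synthetic response from a factor-based covariance estimate and regress it on returns by the Lasso. They also argue informally that better covariance estimation alone cannot help much. This raises a basic question. Once an investor has decided what to believe about the weights, how much more can be gained from knowing $\Sigma$?

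Existing answers concern particular rules or beliefs. Pav (2014) bounds the expected Sharpe ratio of rules satisfying equivariance-type conditions. Didisheim et al. (2023) derive the limiting performance of ridge portfolios when $p/n$ converges. Fan, Weng, and Zhou (2021) obtain minimax rates, up to constants, for sparse weights under eigenvalue conditions. We know of no comparison with the optimal known-covariance rule that covers general beliefs.

In this article, we give such a comparison for iid Gaussian returns whose squared maximum Sharpe ratio is at most $\theta$. For every prior on the weights, knowing $\Sigma$ is asymptotically worth at most a factor $1+2\theta$ in sample size (Theorem 1). This holds for any number of assets, including regimes in which $\Sigma$ cannot be estimated consistently. For some priors it is worth a factor arbitrarily close to $1+\theta$ (Theorem 2). For an investor with $m$ observations, the worst-case value of the entire covariance matrix therefore lies between $\theta m$ and $2\theta m$ further observations. Theorem 3 gives the exact factor for suitably tuned convex-constrained regression, under a degrees-of-freedom condition.

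The main difficulty is that the synthetic regression is not a correctly specified Bayesian model, since its design distribution depends on the unknown weights. Our key step is an identity that compares it with a correctly specified regression, one level of expected return at a time.

Several tools are borrowed. The rotation in Section 2.2 reflects the duality between discrimination and regression in Fisher (1938). Sequential exponential weights appear in Cover (1991) and Catoni (2004), and Lamoureux (2026) uses Gibbs posteriors for portfolio choice. Slicing a posterior by its overlap with the truth is the method of Franz and Parisi (1995), used in estimation by El Alaoui and Krzakala (2018). Controlling posterior correlations through risk increments follows Reeves and Pfister (2019). Theorem 3 uses the comparison theorem of Thrampoulidis, Oymak, and Hassibi (2015), and is a portfolio counterpart of regression results by Celentano, Montanari, and Wei (2023) and Han (2023).

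Section 2 describes the benchmark and the proposed allocation. Section 3 states the theorems, Section 4 discusses their implications, and Section 5 concludes. Proofs are in the appendices.

## 2. Estimation of the Optimal Large Portfolio Allocation

For a positive definite $\Sigma$, write $\langle\mathbf u,\mathbf v\rangle=\mathbf u^{\rm T}\Sigma\mathbf v$ and $\|\mathbf v\|^2=\langle\mathbf v,\mathbf v\rangle$. The Euclidean norm is $|\cdot|$. Put $\mathbf w=\Sigma^{-1}\boldsymbol\mu$. A portfolio $\mathbf a$ has Sharpe ratio
$$
\mathrm{SR}(\mathbf a)=\langle\mathbf a,\mathbf w\rangle/\|\mathbf a\|,\qquad \mathrm{SR}(\mathbf 0)=0 .
$$
The maximum is $\|\mathbf w\|$, and at risk level $\sigma$ it is attained by $\sigma\mathbf w/\|\mathbf w\|$.

### 2.1. Optimal Allocation With a Known Covariance Matrix

Beliefs are described by a probability measure $\Pi$ for $\mathbf w$ on $\mathbb R^p$. It may express sparsity, dense shrinkage, sign restrictions, groups of assets, or any mixture of these. Given excess returns $\mathbf Y_1,\ldots,\mathbf Y_m$, define
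$$
V_m(\Pi,\Sigma)=\sup_{\mathbf a}E\,\mathrm{SR}(\mathbf a)=E\big\|E(\mathbf w\mid\mathbf Y_1,\ldots,\mathbf Y_m)\big\| . \tag{1}
$$
The supremum is over all randomized rules that use these returns, $\Pi$ and $\Sigma$. The second equality follows from the Cauchy–Schwarz inequality. In particular, $V_m$ bounds the performance of every rule that estimates $\Sigma$ from these returns, or from outside data carrying no further information on $\mathbf w$.

### 2.2. A Synthetic Regression Model Without Covariance Information

The proposed rule uses $n$ observations, the prior $\Pi$, the bound $\theta$, and tuning constants $\delta,\eta\in(0,1/4)$ and $J\in\mathbb N$. Put
$$
n_1=\lfloor(1-\delta)n\rfloor,\qquad K=\lfloor(1-2\delta)n\rfloor,\qquad \tau^2=1+\theta .
$$

#### 2.2.1. Generation of the Synthetic Sample

Fix $\lambda\in(0,1]$ and $b>0$, and draw $\mathbf u\sim N(\mathbf 0,\mathbf I_K)$. If $|\mathbf u|^2\le n_1$, append coordinates to $\lambda\mathbf u$ to obtain a vector of norm $\sqrt{n_1}$ in $\mathbb R^{n_1}$. Take an orthogonal matrix mapping the vector of ones $\mathbf 1$ to this vector, and let $\mathbf O$ consist of its first $K$ rows. Define
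$$
(z_1,\ldots,z_K)^{\rm T}=b\mathbf u,\qquad(\tilde{\mathbf Y}_1,\ldots,\tilde{\mathbf Y}_K)^{\rm T}=\mathbf O(\mathbf Y_1,\ldots,\mathbf Y_{n_1})^{\rm T}.
$$
Since $\mathbf O\mathbf O^{\rm T}=\mathbf I$ and $\mathbf O\mathbf 1=\lambda\mathbf u$, iid Gaussian returns give
$$
z_i=bu_i,\qquad\tilde{\mathbf Y}_i=\lambda u_i\boldsymbol\mu+\mathbf N_i, \tag{2}
$$
where the $\mathbf N_i$ are iid $N(\mathbf 0,\Sigma)$ and independent of $\mathbf u$. On the exponentially unlikely event $|\mathbf u|^2>n_1$, set the synthetic sample to zero. Up to this event, the synthetic observations are iid. The within-sample dependence that concerned Li et al. (2021) is thus removed.

#### 2.2.2. The Proposed Portfolio Allocation

Let $\mathcal G=\{(\lambda,b)\in\eta\mathbb Z^2:0<\lambda\le1,\ 0<b\le1+2\theta\}$. For each point of $\mathcal G$, generate a synthetic sample and form the probability measures
$$
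\rho_t(d\mathbf v)\propto\exp\Big\{-\frac1{2\tau^2}\sum_{i=1}^t(z_i-\tilde{\mathbf Y}_i^{\rm T}\mathbf v)^2\Big\}\Pi(d\mathbf v). \tag{3}
$$
Draw $J$ independent times uniformly from $\{0,\ldots,K-1\}$. At each drawn time $t$, draw $J$ independent portfolios from $\rho_t$.

Let $\mathcal U$ be the span of all these portfolios and the first asset. Its dimension is at most $|\mathcal G|J^2+1$, whatever $p$ is. Using the remaining observations, compute
$$
\tilde{\mathbf w}=\arg\min_{\mathbf v\in\mathcal U}\sum_{i=n_1+1}^n(1-\mathbf Y_i^{\rm T}\mathbf v)^2,\qquad\hat{\mathbf w}=\sigma\tilde{\mathbf w}/\hat\sigma, \tag{4}
$$
where $\hat\sigma$ is the sample standard deviation of $\mathbf Y_i^{\rm T}\tilde{\mathbf w}$ over $i>n_1$. The proposed allocation is $\hat{\mathbf w}$.

## 3. Asymptotic Properties

**Assumption 1.** We have $\mathbf w\sim\Pi$ with $E|\mathbf w|<\infty$. Given $\mathbf w$, the returns are iid $N(\Sigma\mathbf w,\Sigma)$.

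To allow unbounded priors, put
$$
\Delta_\theta(\Pi,\Sigma)=E\big[\|\mathbf w\|\,1\{\|\mathbf w\|^2>\theta\}\big].
$$
This is zero when the squared maximum Sharpe ratio is at most $\theta$ almost surely.

**Theorem 1.** Let $\theta>0$, $\kappa>1+2\theta$ and $\epsilon>0$. There are $\delta,\eta,J,n_0$, depending only on $(\theta,\kappa,\epsilon)$, with the following property. Under Assumption 1, for all $n\ge n_0$, all $m\le n/\kappa$, and all $p$, $\Pi$ and $\Sigma$,
$$
E\,\mathrm{SR}(\hat{\mathbf w})\ \ge\ V_m(\Pi,\Sigma)-\epsilon-2\Delta_\theta(\Pi,\Sigma).
$$
Moreover, $\hat{\mathbf w}^{\rm T}\Sigma\hat{\mathbf w}/\sigma^2=1+O_p(n^{-1/2})$, uniformly in $p$, $\Pi$ and $\Sigma$.

Thus one rule, built from the prior, competes with the informed investor under every covariance matrix at once. The benchmark need not be close to efficient. The theorem covers sparse weights with $s\log p\asymp n$, where $s$ is the number of nonzero weights, as well as dense weights with $p\asymp n$.

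**Theorem 2.** Let $\theta>0$ and $0<\kappa<1+\theta$. There are $\epsilon>0$, priors $\Pi_m$ on $\mathbb R^{m+1}$, and sets $\mathcal S_m$ of one-factor covariance matrices with $\sup_{\Sigma\in\mathcal S_m}\Delta_\theta(\Pi_m,\Sigma)\to0$, such that the following holds under Assumption 1. For all large $m$ and every rule $\mathbf a$ based on $\Pi_m$, $\mathcal S_m$ and $\lfloor\kappa m\rfloor$ observations, some $\Sigma\in\mathcal S_m$ satisfies
$$
E\,\mathrm{SR}(\mathbf a)\le V_m(\Pi_m,\Sigma)-\epsilon .
$$

Theorem 2 shows that the number of extra observations in Theorem 1 is optimal to within a factor of two.

The last result needs no prior. Let $\mathcal C\subset\mathbb R^p$ be nonempty, closed and convex. An investor who knows $\Sigma$ and has sample mean $\bar{\mathbf Y}_m$ solves
$$
\mathbf v^\circ=\arg\max_{\mathbf v\in\mathcal C}\{\bar{\mathbf Y}_m^{\rm T}\mathbf v-\|\mathbf v\|^2/2\}.
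$$
Denote the expected return, variance and degrees of freedom of this portfolio by
$$
r=E\boldsymbol\mu^{\rm T}\mathbf v^\circ,\qquad q=E\|\mathbf v^\circ\|^2,\qquad d=mE(\bar{\mathbf Y}_m-\boldsymbol\mu)^{\rm T}\mathbf v^\circ .
$$

**Assumption 2.** Returns are iid $N(\boldsymbol\mu,\Sigma)$ and $n=\lceil(1+q)m\rceil$. For fixed $\theta,M,c_0>0$, we have $\|\mathbf w\|^2\le\theta$, $r\ge0$, $q\le M$ and $d\le(1-c_0)n$.

For an $\ell_1$ ball, Stein's identity shows that $d$ is at most the expected number of assets held. For a cone, such as the no-short-sale constraint, $d=m(q-r)$, so the last condition follows from the others with $c_0=1/(1+M)$.

**Theorem 3.** Under Assumption 2, with probability tending to one as $m\to\infty$, the function $\sum_{i=1}^n(1+r-\mathbf Y_i^{\rm T}\mathbf v)^2$ attains its minimum over $\mathcal C$. Uniformly over its minimizers $\hat{\mathbf v}$,
$$
\boldsymbol\mu^{\rm T}\hat{\mathbf v}=r+o_p(1),\qquad\hat{\mathbf v}^{\rm T}\Sigma\hat{\mathbf v}=q+o_p(1).
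$$
The same relations hold for $\mathbf v^\circ$. The convergence is uniform in $p$, $\boldsymbol\mu$, $\Sigma$ and $\mathcal C$.

Regression with $(1+q)m$ observations therefore reproduces the mean and risk of the known-covariance portfolio with $m$ observations. If the latter is not over-levered, meaning $0<q\le r$, then $q\le r^2/q\le\theta$. The factor is then at most one plus the squared Sharpe ratio actually attained.

## 4. Implications

**The size of the factor.** An annual maximum Sharpe ratio of one gives $\theta=1/12$ for monthly returns. The asymptotic bound is then one sixth more data, or 140 months in place of 120. For daily returns it is below one percent. The first simulation in Li et al. (2021) has a monthly maximum Sharpe ratio of 1.881. There the bound is a factor of about eight, which leaves room for covariance information to matter.

**The role of factor models.** A factor model may describe $\Sigma$, and it may also restrict $\mathbf w$, as it does when alphas are assumed to vanish. Theorem 1 limits the gain from the first use. It does not limit the gain from learning a better prior for $\mathbf w$ from $\Sigma$, because both investors in the comparison hold the same prior.

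**The choice of response.** On our scale, the response of Ao, Li, and Zheng (2019) estimates $1+\|\mathbf w\|^2$. The response in Theorem 3 is $1+r$, which involves the attainable expected return instead. It is a scalar tuning parameter, and the rule of Section 2.2 handles the corresponding choice by a grid. That rule never estimates $\|\mathbf w\|^2$. This matters when $p/n\to\infty$, since even with $\Sigma$ known, $\bar{\mathbf Y}_n^{\rm T}\Sigma^{-1}\bar{\mathbf Y}_n$ has bias $p/n$.

## 5. Conclusion

For iid Gaussian returns and a given prior on the optimal weights, the asymptotic cost of an unknown covariance matrix is bounded in terms of the maximum Sharpe ratio alone. In the worst case it is a factor between $1+\theta$ and $1+2\theta$ in sample size, however many assets there are.

We have not determined the exact constant within this range. The threshold $n_0$ is not optimized, and we make no finite-sample numerical claim. Sampling from (3) is a log-concave problem when $\Pi$ is log-concave, but it may be computationally hard for other priors. Our proofs use normality in an essential way.

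## Appendix A: Proofs of the Theorems

Except in the proof of Theorem 2, replace each portfolio $\mathbf v$ by $\Sigma^{1/2}\mathbf v$ and each return vector by $\Sigma^{-1/2}\mathbf Y_i$. This preserves all portfolio returns, so we may take $\Sigma=\mathbf I$ and $\boldsymbol\mu=\mathbf w$.

The symbols $o(1)$ and $o_p(1)$, and the phrase "with high probability," refer to $n\to\infty$ with the tuning constants fixed. They are uniform in all other quantities. The letter $C$ denotes constants depending only on $\theta$. Let $\phi_\tau$ be the $N(0,\tau^2)$ density, and put $H(x)=\frac12\{1+\log(2\pi x)\}$.

**Proof of Theorem 1.**

*Step 1: Reduction.* Let $B=\{\mathbf v:|\mathbf v|^2\le\theta\}$ and $\Pi_0=\Pi(\cdot\mid B)$. Since $|\mathrm{SR}|\le|\mathbf w|$,
$$
V_m(\Pi,\mathbf I)\le\Pi(B)V_m(\Pi_0,\mathbf I)+\Delta_\theta,\qquad E\,\mathrm{SR}(\hat{\mathbf w})\ge\Pi(B)E\{\mathrm{SR}(\hat{\mathbf w})\mid\mathbf w\in B\}-\Delta_\theta .
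$$
The Sharpe ratio bound is immediate if $\Pi(B)\le\epsilon/(2\sqrt\theta)$. Assume otherwise, and from now on draw $\mathbf w$ from $\Pi_0$. The rule continues to use $\Pi$. It suffices to show that $E\,\mathrm{SR}(\hat{\mathbf w})\ge V-\epsilon$, where $V=V_m(\Pi_0,\mathbf I)$ and $m=\lfloor n/\kappa\rfloor$.

Choose $\delta$ with $(1-4\delta)\kappa>1+2\theta$, and put $K_0=\lfloor(1-3\delta)n\rfloor$. At a cost of $o(1)$ in probability, we treat each of the finitely many synthetic samples as iid from (2).

*Step 2: A reference regression.* For the analysis only, introduce observations
$$
z_i^0=\mathbf X_i^{\rm T}\mathbf w+\tau u_i^0,\qquad i=1,\ldots,K,
$$
where the $\mathbf X_i$ and $u_i^0$ are standard Gaussian and independent of everything else. For $A\subset\mathbb R^p$, put
$$
Z_t(A)=\int_A\prod_{i\le t}\phi_\tau(z_i-\tilde{\mathbf Y}_i^{\rm T}\mathbf v)\,\Pi(d\mathbf v),\qquad Z_t^0(A)=\int_A\prod_{i\le t}\phi_\tau(z_i^0-\mathbf X_i^{\rm T}\mathbf v)\,\Pi(d\mathbf v).
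$$
We omit $A$ when it is $\mathbb R^p$. The true conditional density of $(z_i^0)_{i\le t}$ given the design is $Z_t^0(B)/\Pi(B)$, and $Z_t^0$ is another conditional density. By Markov's inequality, with probability at least $1-1/n$,
$$
Z_t^0\le nZ_t^0(B)/\Pi(B). \tag{A1}
$$

Write $\mathbf w=\sqrt s\,\bar{\mathbf w}$ with $|\bar{\mathbf w}|=1$, and $\mathbf v=x\bar{\mathbf w}+\mathbf v_\perp$ with $\mathbf v_\perp\perp\bar{\mathbf w}$. The first $t$ residuals at $\mathbf v$ in the synthetic and reference samples have the respective forms
$$
(b-\lambda\sqrt s\,x)\mathbf u-x\boldsymbol\zeta-\mathbf G\mathbf v_\perp,\qquad\tau\mathbf u+(\sqrt s-x)\boldsymbol\zeta-\mathbf G\mathbf v_\perp . \tag{A2}
$$
In each expression, $\mathbf u$, $\boldsymbol\zeta$ and $\mathbf G$ are independent standard Gaussian arrays. For fixed $x$, the two laws differ only in the variance of the terms not involving $\mathbf G$. These variances are
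$$
\alpha_{\lambda,b}(x)^2=(b-\lambda\sqrt s\,x)^2+x^2,\qquad\alpha_0(x)^2=\tau^2+(\sqrt s-x)^2 .
$$

*Step 3: The key identity.* For any $q\in[0,s]$, set
$$
\lambda_*=(\tau^2+s-2q)^{-1/2},\qquad b_*=\lambda_*^{-1}+\lambda_*q .
$$
Because $s\le\theta$ and $\tau^2=1+\theta$, we have $(1+2\theta)^{-1/2}\le\lambda_*\le1$ and $1\le b_*\le1+2\theta$. Expanding the squares gives
$$
\alpha_{\lambda_*,b_*}(x)^2-\alpha_0(x)^2=\lambda_*^2(\sqrt s\,x-q)^2,\qquad\frac{b_*^2}{1+\lambda_*^2q}=\tau^2+s-q. \tag{A3}
$$
So the synthetic sample is at least as noisy as the reference sample at every portfolio, and equally noisy at portfolios whose expected return $\sqrt s\,x$ equals $q$.

*Step 4: Comparison of the two samples.* Fix a small $\gamma>0$, and take $c,k',k,q$ from Lemma 3. Choose $\eta\le c\gamma$ small enough that $\mathcal G$ always contains a point $(\lambda,b)$ within $\eta$ of $(\lambda_*,b_*)$ in each coordinate. We work with this point. It is random, but Lemma 2 holds with high probability at all grid points simultaneously. Let $A_j$ and $f_{tj}$ be the slices and functions of that lemma.

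At time $k'$, (A3) gives $\alpha_{\lambda,b}(j\eta)\ge\alpha_0(j\eta)-C\eta$ for every slice. The number of slices is bounded, so Lemma 2 and (A1) give, with high probability,
$$
\begin{aligned}
\log Z_{k'}&\le\max_jf_{k'j}\{\alpha_{\lambda,b}(j\eta)\}+C\eta n\\
&\le\max_jf_{k'j}\{\alpha_0(j\eta)\}+C\eta n\ \le\ \log Z_{k'}^0(B)+C\eta n .
\end{aligned}\tag{A4}
$$

At time $k$, Lemma 3(a) shows that with high probability the set $\{\mathbf v\in B:|\mathbf v^{\rm T}\mathbf w-q|\le\eta\}$ carries at least half of $Z_k^0(B)$. Some slice $A_j$ meeting this set then satisfies $\log Z_k^0(A_j)\ge\log Z_k^0(B)-o(n)$. For this slice $|\sqrt s\,j\eta-q|\le C\eta$, so (A3) gives $|\alpha_{\lambda,b}(j\eta)-\alpha_0(j\eta)|\le C\eta$. By Lemma 2, with high probability,
$$
\log Z_k\ge\log Z_k(A_j)\ge\log Z_k^0(A_j)-C\eta n\ge\log Z_k^0(B)-C\eta n. \tag{A5}
$$

Subtract (A4) from (A5), use $k-k'\ge cn$, and apply Lemma 3(b). With probability at least $1-\gamma-o(1)$,
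$$
\frac1{k-k'}\log\frac{Z_k}{Z_{k'}}\ge-H(\tau^2+s-q)-C\gamma. \tag{A6}
$$

*Step 5: The resulting portfolio.* Let $\theta_{\mathcal U}$ be the squared norm of the projection of $\mathbf w$ on $\mathcal U$. Choose $J$ by Lemma 4, with failure probability $\gamma/|\mathcal G|$ at each grid point. Combining that lemma with (A6) and (A3), with probability at least $1-2\gamma-o(1)$,
$$
H\Big(\frac{b^2}{1+\lambda^2\theta_{\mathcal U}}\Big)\le H\Big(\frac{b_*^2}{1+\lambda_*^2q}\Big)+C\gamma .
$$
This implies $\theta_{\mathcal U}\ge q-C\gamma$. Lemma 3(c) now yields $E\sqrt{\theta_{\mathcal U}}\ge V-C\sqrt\gamma-o(1)$.

Condition on $\mathbf w$ and $\mathcal U$. In an orthonormal basis of $\mathcal U$, the returns used in (4) are iid $N(\boldsymbol\nu,\mathbf I)$ of bounded dimension, with $|\boldsymbol\nu|^2=\theta_{\mathcal U}$. Let $\bar{\boldsymbol\nu}$ and $\mathbf S$ be their sample mean and covariance matrix. By the Sherman–Morrison formula, $\tilde{\mathbf w}$ is a positive multiple of $\mathbf a=\mathbf S^{-1}\bar{\boldsymbol\nu}=\boldsymbol\nu+o_p(1)$. Hence
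$$
\mathrm{SR}(\hat{\mathbf w})=\boldsymbol\nu^{\rm T}\mathbf a/|\mathbf a|\ge|\boldsymbol\nu|-2|\mathbf a-\boldsymbol\nu|=\sqrt{\theta_{\mathcal U}}-o_p(1).
$$
Sharpe ratios are bounded by $\sqrt\theta$, so a sufficiently small $\gamma$ proves the first claim. Finally, for every $\mathbf w\in\mathbb R^p$,
$$
|\hat{\mathbf w}|^2/\sigma^2=|\mathbf a|^2/(\mathbf a^{\rm T}\mathbf S\mathbf a)=1+O_p(n^{-1/2}). \qquad\square
$$

**Proof of Theorem 2.** Choose $\theta_0,\theta_1>0$ with $\kappa<1+\theta_0$ and $\theta_0+\theta_1<\theta$. Then choose $D>0$ so large that
$$
\varrho=\kappa(1+D)/(1+D+D\theta_0)<1 .
$$
Let $\Pi_m$ be the law of $\mathbf w=(\sqrt{\theta_0},\boldsymbol\xi)$, where $\boldsymbol\xi\sim N(\mathbf 0,\theta_1\mathbf I_m/m)$. Put
$$
\Sigma_{\boldsymbol\beta}=\begin{pmatrix}1&\boldsymbol\beta^{\rm T}\\\boldsymbol\beta&\boldsymbol\beta\boldsymbol\beta^{\rm T}+\mathbf I_m\end{pmatrix},\qquad\mathcal S_m=\{\Sigma_{\boldsymbol\beta}:|\boldsymbol\beta|^2\le2D/\kappa\}.
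$$
The first asset has return $Y_0\sim N(\mu_0,1)$, where $\mu_0=\sqrt{\theta_0}+\boldsymbol\beta^{\rm T}\boldsymbol\xi$. The hedged returns $Y_j-\beta_jY_0$ are $N(\xi_j,1)$, independent of each other and of $Y_0$. A portfolio $(a_0,\mathbf a_1)$ has mean $(a_0+\boldsymbol\beta^{\rm T}\mathbf a_1)\mu_0+\mathbf a_1^{\rm T}\boldsymbol\xi$ and variance $(a_0+\boldsymbol\beta^{\rm T}\mathbf a_1)^2+|\mathbf a_1|^2$. Therefore, with $0/0=0$,
$$
\mathrm{SR}^2\le\mu_0^2+(\mathbf a_1^{\rm T}\boldsymbol\xi)^2/|\mathbf a_1|^2 . \tag{A7}
$$
Uniformly over $\mathcal S_m$, $\|\mathbf w\|^2=\mu_0^2+|\boldsymbol\xi|^2\to\theta_0+\theta_1$ in $L^2$. This gives $\Delta_\theta\to0$ and uniform integrability of all Sharpe ratios.

An investor who knows $\boldsymbol\beta$ can take $\mathbf a_1$ to be $\theta_1/(1+\theta_1)$ times the average hedged return, and $a_0=\sqrt{\theta_0}-\boldsymbol\beta^{\rm T}\mathbf a_1$. The law of large numbers gives, uniformly over $\mathcal S_m$,
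$$
V_m\ge\{\theta_0+\theta_1^2/(1+\theta_1)\}^{1/2}-o(1). \tag{A8}
$$

Now let $n=\lfloor\kappa m\rfloor$, and draw $\boldsymbol\beta\sim N(\mathbf 0,D\mathbf I_m/n)$ independently of $\boldsymbol\xi$. Let $P$ be the joint law of parameters and data. Let $Q$ be the same law with the mean of $Y_0$ changed to $\sqrt{\theta_0}$ and the hedged returns unchanged. Then
$$
\mathrm{KL}(P,Q)=nE(\boldsymbol\beta^{\rm T}\boldsymbol\xi)^2/2=D\theta_1/2 .
$$
Since this is bounded, events whose $Q$-probability tends to zero also have $P$-probability tending to zero.

Work under $Q$, and condition on the first asset's returns $\mathbf y\in\mathbb R^n$. After integrating out $\beta_j$, the returns of asset $j$ have law $N(\xi_j\mathbf 1,\mathbf I+D\mathbf y\mathbf y^{\rm T}/n)$. Their Fisher information for $\xi_j$ is
$$
n-\frac{D(\mathbf 1^{\rm T}\mathbf y)^2}{n+D|\mathbf y|^2}=m\{\varrho+o_p(1)\}.
$$
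The posterior of $\boldsymbol\xi$ is thus Gaussian with covariance at most $\theta_1\mathbf I/m$. Its mean $\hat{\boldsymbol\xi}$ satisfies $|\hat{\boldsymbol\xi}|^2=\theta_1^2\varrho/(1+\theta_1\varrho)+o_p(1)$. For every rule, $|\mathbf a_1^{\rm T}\boldsymbol\xi|/|\mathbf a_1|\le|\hat{\boldsymbol\xi}|+o_p(1)$.

These two relations transfer to $P$, and $P(\Sigma_{\boldsymbol\beta}\in\mathcal S_m)\to1$. By (A7), some member of $\mathcal S_m$ has
$$
E\,\mathrm{SR}\le\{\theta_0+\theta_1^2\varrho/(1+\theta_1\varrho)\}^{1/2}+o(1),
$$
uniformly over rules. As $\varrho<1$, comparison with (A8) completes the proof. $\square$

**Proof of Theorem 3.** Write $\bar{\mathbf Y}_m=\mathbf w+\mathbf h/\sqrt m$, with $\mathbf h$ standard Gaussian. The vector $\mathbf v^\circ$ is the projection of $\bar{\mathbf Y}_m$ on $\mathcal C$, so it is $m^{-1/2}$-Lipschitz in $\mathbf h$. The optimal value $\bar{\mathbf Y}_m^{\rm T}\mathbf v^\circ-|\mathbf v^\circ|^2/2$ has gradient $\mathbf v^\circ/\sqrt m$ in $\mathbf h$. Applying the Gaussian Poincaré inequality to $\mathbf w^{\rm T}\mathbf v^\circ$, to $|\mathbf v^\circ|$ and to this value gives
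$$
\mathbf w^{\rm T}\mathbf v^\circ=r+o_p(1),\qquad|\mathbf v^\circ|^2=q+o_p(1),\qquad\mathbf h^{\rm T}\mathbf v^\circ/\sqrt m=d/m+o_p(1). \tag{A9}
$$

Put $b=1+r$. For compact $S$, and independent standard Gaussian arrays $\mathbf G$, $\mathbf g$ and $\mathbf h$, define
$$
\Psi(S)=\min_{\mathbf v\in S}\frac{|(b-\mathbf w^{\rm T}\mathbf v)\mathbf 1-\mathbf G\mathbf v|}{\sqrt n},\qquad
\psi(S)=\min_{\mathbf v\in S}\frac{\big(\big|(b-\mathbf w^{\rm T}\mathbf v)\mathbf 1+|\mathbf v|\mathbf g\big|-\mathbf h^{\rm T}\mathbf v\big)_+}{\sqrt n}.
$$
The first is our regression problem. Write its norm as a maximum over the unit ball. The Gaussian min-max theorem (Thrampoulidis, Oymak, and Hassibi 2015, Theorem 3) then gives $P\{\Psi(S)<x\}\le2P\{\psi(S)\le x\}$. If $S$ is convex, it also gives $P\{\Psi(S)>x\}\le2P\{\psi(S)\ge x\}$.

Take $S=\mathcal C\cap\{|\mathbf v|^2\le q+2\}$. Uniformly on $S$, the objective in $\psi$ equals $F(\mathbf v)_++o_p(1)$, where
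$$
F(\mathbf v)=\omega(\mathbf v)-\mathbf h^{\rm T}\mathbf v/\sqrt n,\qquad\omega(\mathbf v)^2=(b-\mathbf w^{\rm T}\mathbf v)^2+|\mathbf v|^2 .
$$
The quadratic $\omega^2$ has minimum $b^2/(1+|\mathbf w|^2)\ge1/(1+\theta)$ and Hessian at least $2\mathbf I$. It follows that $\nabla^2\omega\succeq\mathbf I/\{(1+\theta)\omega^3\}$.

Put $\omega_0=\sqrt{n/m}$. By (A9),
$$
F(\mathbf v^\circ)=F_*+o_p(1),\qquad\nabla F(\mathbf v^\circ)=(\mathbf v^\circ-\bar{\mathbf Y}_m)/\omega_0+o_p(1),
$$
where $F_*=\omega_0(1-d/n)\ge c_0$ and the last error is in Euclidean norm. The projection property gives $(\mathbf v^\circ-\bar{\mathbf Y}_m)^{\rm T}(\mathbf v-\mathbf v^\circ)\ge0$ on $\mathcal C$. Hence, for some $c_1>0$ depending on $(\theta,M)$, uniformly on $S$,
$$
F(\mathbf v)\ge F_*+c_1|\mathbf v-\mathbf v^\circ|^2-o_p(1).
$$

For $\gamma\in(0,1)$, let $S'$ be the part of $S$ where $|\mathbf w^{\rm T}\mathbf v-r|\ge\gamma$ or $\big||\mathbf v|^2-q\big|\ge\gamma$. We have shown that $\psi(S)\le F_*+o_p(1)$ and $\psi(S')\ge F_*+c_2\gamma^2-o_p(1)$, for some $c_2>0$. The two comparison inequalities give $\Psi(S)<\Psi(S')$ with high probability.

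On this event, every minimizer over $S$ lies outside $S'$. A segment from such a minimizer to a point of $\mathcal C\setminus S$ meets $S'$. By convexity, that point has a strictly larger objective. The minimizers over $\mathcal C$ are therefore exactly those over $S$, which proves the theorem. $\square$

## Appendix B: Some Lemmas and Proofs

We keep the setting of the proof of Theorem 1.

**Lemma 1.** Let $\nu$ be a probability measure, and put $\Lambda(\mathbf R)=\log\int\exp\{-|\mathbf R(\mathbf v)|^2/(2\tau^2)\}\,\nu(d\mathbf v)$. If $|\mathbf R_1-\mathbf R_0|\le a$ on the support of $\nu$, then
$$
|\Lambda(\mathbf R_1)-\Lambda(\mathbf R_0)|\le a\Big\{a+\Big(\int|\mathbf R_0|^2d\nu\Big)^{1/2}\Big\}.
$$

*Proof.* Let $\nu_{\mathbf R}$ be the probability measure proportional to $\exp\{-|\mathbf R|^2/(2\tau^2)\}\nu$. The weight is a decreasing function of $|\mathbf R|$, so
$$
\int|\mathbf R|\,d\nu_{\mathbf R}\le\int|\mathbf R|\,d\nu\le\Big(\int|\mathbf R|^2d\nu\Big)^{1/2}. \tag{B1}
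$$
Differentiate $\Lambda$ along the segment from $\mathbf R_0$ to $\mathbf R_1$, and use (B1) and $\tau\ge1$. $\square$

Given $\mathbf w\in B$ and $L>0$, define slices $A_j=\{\mathbf v:|\mathbf v|\le L,\ j\eta\le\bar{\mathbf w}^{\rm T}\mathbf v<(j+1)\eta\}$, keeping only those with $\Pi(A_j)>0$. With $\mathbf e_1$ the first coordinate vector of $\mathbb R^t$, put
$$
f_{tj}(\alpha)=E_{\mathbf G}\log\int_{A_j}(2\pi\tau^2)^{-t/2}\exp\Big\{-\frac{|\alpha\sqrt t\,\mathbf e_1-\mathbf G\mathbf v_\perp|^2}{2\tau^2}\Big\}\Pi(d\mathbf v).
$$

**Lemma 2.** There is $L>\sqrt\theta$, depending only on $\theta$, such that the following hold for each $t\in[K_0,K]$ and $(\lambda,b)\in\mathcal G$.

(a) With high probability, $Z_t\le2\sum_jZ_t(A_j)$.

(b) If $0\le\alpha'\le\alpha$, then $f_{tj}(\alpha)\le f_{tj}(\alpha')+L^2$ and $|f_{tj}(\alpha)-f_{tj}(\alpha')|\le t(\alpha+L)(\alpha-\alpha')$.

(c) With high probability, for all $j$,
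$$
|\log Z_t(A_j)-f_{tj}\{\alpha_{\lambda,b}(j\eta)\}|+|\log Z_t^0(A_j)-f_{tj}\{\alpha_0(j\eta)\}|\le C\eta n .
$$

*Proof.* (a) Given $\mathbf w$, the variables $\int(z_i-\tilde{\mathbf Y}_i^{\rm T}\mathbf v)^2\Pi_0(d\mathbf v)$ are iid with mean and variance at most $C$. By Jensen's inequality, with high probability,
$$
(2\pi\tau^2)^{t/2}Z_t(B)\ge\Pi(B)e^{-C_1t},
$$
where $C_1>0$ depends only on $\theta$. Each residual at $\mathbf v$ is centered Gaussian with variance at least $|\mathbf v|^2$. Hence
$$
(2\pi\tau^2)^{t/2}EZ_t(\{|\mathbf v|>L\})\le(\tau/L)^t .
$$
Take $L=\tau e^{C_1+1}$ and apply Markov's inequality, recalling that $\Pi(B)$ is bounded below.

(b) The second bound follows from Lemma 1. For the first, assume $\alpha>0$ and put $a=\alpha'/\alpha$. Write the first row of $\mathbf G$ as $a\mathbf g+\sqrt{1-a^2}\,\mathbf g'$, with independent standard Gaussian vectors $\mathbf g$ and $\mathbf g'$. The first squared residual in $f_{tj}(\alpha')$, averaged over $\mathbf g'$, is
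$$
a^2(\alpha\sqrt t-\mathbf g^{\rm T}\mathbf v_\perp)^2+(1-a^2)|\mathbf v_\perp|^2\le(\alpha\sqrt t-\mathbf g^{\rm T}\mathbf v_\perp)^2+L^2 .
$$
The logarithm of an integral of exponentials is convex in the exponent. Jensen's inequality in $\mathbf g'$ therefore gives $f_{tj}(\alpha')\ge f_{tj}(\alpha)-L^2$.

(c) Each expression in (A2) has the form $\mathbf D(x)-\mathbf G\mathbf v_\perp$. Here $\mathbf D(x)\sim N(\mathbf 0,\alpha(x)^2\mathbf I_t)$ is independent of $\mathbf G$, with $\alpha=\alpha_{\lambda,b}$ or $\alpha_0$. It is affine in $x$, and its slope has norm at most $C\sqrt n$ with high probability. Also, for $\nu=\Pi(\cdot\mid A_j)$, we have $\int|\mathbf G\mathbf v_\perp|^2d\nu\le2tL^2$ with high probability.

On $A_j$, replace $\mathbf D(x)$ by $\mathbf D(j\eta)$, and rescale this vector to norm $\alpha(j\eta)\sqrt t$. The residual moves by at most $C\eta\sqrt n+O_p(1)$. By Lemma 1, the log integral moves by at most $C\eta n$ with high probability.

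By rotation invariance, the new log integral has the law of the variable whose expectation defines $f_{tj}\{\alpha(j\eta)\}$. By (B1), its gradient in $\mathbf G$ has expected squared Frobenius norm at most $L^2t\{\alpha(j\eta)^2+L^2\}$. The Gaussian Poincaré inequality bounds its variance by $Cn$. Chebyshev's inequality and a union bound over the at most $2L/\eta+2$ slices finish the proof. $\square$

Let $\mathbf a_t$ be the posterior mean of $\mathbf w\sim\Pi_0$ given the first $t$ reference observations.

**Lemma 3.** For $\gamma\in(0,1)$ there is $c>0$, depending only on $(\theta,\delta,\gamma)$, with the following property. For large $n$ there are nonrandom integers $K_0\le k'<k\le K$, with $k-k'\ge cn$, such that $q=\min(|\mathbf a_k|^2,s)$ satisfies:

(a) If $\mathbf v$ is an independent draw from the reference posterior at time $k$, then $\mathbf v^{\rm T}\mathbf w=q+o_p(1)$.

(b) With probability at least $1-\gamma-o(1)$,
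$$
\frac1{k-k'}\log\frac{Z_k^0(B)}{Z_{k'}^0(B)}\ge-H(\tau^2+s-q)-C\gamma .
$$

(c) $E\sqrt q\ge V-C\gamma-o(1)$.

*Proof.* The sequence $\mathbf a_t$ is a martingale with $|\mathbf a_t|^2\le\theta$. Put $N=\lceil\theta/\gamma^3\rceil$ and $l=\lfloor(K-K_0)/(2N)\rfloor$. Among $N$ consecutive intervals of length $2l$ in $[K_0,K]$, there is one, say $[k',k'+2l]$, on which $E|\mathbf a_t|^2$ increases by at most $\gamma^3$. Some $k\in[k'+l,k'+2l)$ then satisfies
$$
E|\mathbf a_k-\mathbf a_{k'}|^2\le\gamma^3,\qquad E|\mathbf a_{k+1}-\mathbf a_k|^2\le\theta/l . \tag{B2}
$$
We may take $c=\delta/(4N)$.

(a) Condition on the first $k$ observations, and let $\Gamma$ be the posterior covariance matrix. Put $\mathbf D=\Gamma\mathbf X_{k+1}(z_{k+1}^0-\mathbf X_{k+1}^{\rm T}\mathbf a_k)$. Gaussian moment identities give the conditional relations
$$
E(\mathbf a_{k+1}-\mathbf a_k)^{\rm T}\mathbf D=E(\mathbf w-\mathbf a_k)^{\rm T}\mathbf D=\operatorname{tr}\Gamma^2,\qquad E|\mathbf D|^2\le(\tau^2+3\theta)\operatorname{tr}\Gamma^2 .
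$$
By the Cauchy–Schwarz inequality and (B2), $E\operatorname{tr}\Gamma^2\le C/l\to0$.

Both $\mathbf v^{\rm T}\mathbf w$ and $\mathbf a_k^{\rm T}\mathbf w$ have conditional mean $|\mathbf a_k|^2$. Their conditional variances are at most $2\mathbf a_k^{\rm T}\Gamma\mathbf a_k+\operatorname{tr}\Gamma^2=o_p(1)$. It follows that $|\mathbf w-\mathbf a_k|^2=s-|\mathbf a_k|^2+o_p(1)$. The left side is nonnegative, so $q=|\mathbf a_k|^2+o_p(1)$. This proves (a).

(b) The ratio $Z_k^0(B)/Z_{k'}^0(B)$ is the true conditional density of $z_{k'+1}^0,\ldots,z_k^0$ given the design and the earlier responses. Compare it with the $O(n)$ conditional densities
$$
\prod_{k'<i\le k}\phi_\omega(z_i^0-\mathbf X_i^{\rm T}\mathbf a_{k'}),\qquad\omega^2\in n^{-1}\mathbb Z\cap[1,2+5\theta].
$$
By Markov's inequality, with high probability none exceeds the true density by a factor of more than $n^2$.

Given $\mathbf w$ and the first $k'$ observations, these residuals are iid $N(0,\tau^2+|\mathbf w-\mathbf a_{k'}|^2)$. Taking the grid value nearest to this variance shows that the left side of (b) is at least $-H(\tau^2+|\mathbf w-\mathbf a_{k'}|^2)-o_p(1)$. By (B2), $|\mathbf a_k-\mathbf a_{k'}|\le\gamma$ with probability at least $1-\gamma$. On that event, $|\mathbf w-\mathbf a_{k'}|^2\le s-q+4\sqrt\theta\gamma+o_p(1)$. This proves (b).

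(c) We use the reference sample to imitate the benchmark. The benchmark's sufficient statistic is
$$
\sqrt m\,\bar{\mathbf Y}_m=T^*\bar{\mathbf w}+\mathbf g,
$$
where $T^*\sim N(\sqrt{ms},1)$ and $\mathbf g$ is an independent standard Gaussian vector in $\bar{\mathbf w}^\perp$. Let $\mathbf A(\cdot)$ be its optimal rule, normalized to have norm one or zero. Put
$$
\psi_{\mathbf w}(T)=E_{\mathbf g}\,\mathbf w^{\rm T}\mathbf A(T\bar{\mathbf w}+\mathbf g),\qquad\bar\psi_{\mathbf w}=E_{T^*}\psi_{\mathbf w}(T^*).
$$
Then $E\bar\psi_{\mathbf w}=V$. Since $|\psi_{\mathbf w}|\le\sqrt\theta$, the set $I_{\mathbf w}=\{T:\psi_{\mathbf w}(T)\ge\bar\psi_{\mathbf w}-\gamma\}$ satisfies
$$
P(T^*\in I_{\mathbf w}\mid\mathbf w)\ge\gamma/(2\sqrt\theta+\gamma). \tag{B3}
$$

Let $\mathbf z^0$ and $\mathcal X$ contain the first $k_1=\lfloor(1-4\delta)n\rfloor$ reference responses and design rows. Put $\mathbf x=\mathcal X^{\rm T}\mathbf z^0/|\mathbf z^0|$. Its component in $\bar{\mathbf w}^\perp$ is standard Gaussian and independent of $T=\bar{\mathbf w}^{\rm T}\mathbf x$, and
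$$
T/\sqrt n=\{(1-4\delta)s/(s+\tau^2)\}^{1/2}+o_p(1). \tag{B4}
$$
Independently draw $\mathbf x'\sim N(\mathbf 0,\mathbf I_p)$ and uniform angles $\varphi_1,\ldots,\varphi_n\in[0,2\pi)$. Form
$$
\mathbf x_j=\mathbf x\cos\varphi_j+\mathbf x'\sin\varphi_j,\qquad j=1,\ldots,n .
$$
Write $T'=\bar{\mathbf w}^{\rm T}\mathbf x'$ and $R=(T^2+T'^2)^{1/2}$. Given $(\mathbf w,T,T')$, the variables $\bar{\mathbf w}^{\rm T}\mathbf x_j$ are iid with density at least $1/(\pi R)$ on $[-R,R]$.

Suppose $s\ge\gamma^2$. We have $s+\tau^2\le1+2\theta<(1-4\delta)\kappa$. So (B4) shows that $R-\sqrt{ms}\to\infty$ in probability, and that $R\le\sqrt n$ with high probability. By (B3), the Lebesgue measure of $I_{\mathbf w}\cap[-R,R]$ is then bounded away from zero. Each $\bar{\mathbf w}^{\rm T}\mathbf x_j$ falls in $I_{\mathbf w}$ with probability of order at least $n^{-1/2}$, so with high probability at least one does.

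The first such index depends only on $\mathbf w$, $T$, $T'$ and the angles. Given these, the component of the corresponding $\mathbf x_j$ in $\bar{\mathbf w}^\perp$ is still standard Gaussian. The case $s<\gamma^2$ costs at most $2\gamma$. Therefore
$$
E\max_j\mathbf w^{\rm T}\mathbf A(\mathbf x_j)\ge V-C\gamma-o(1).
$$

Estimate $\mathbf w^{\rm T}\mathbf A(\mathbf x_j)$ by averaging $z_i^0\mathbf X_i^{\rm T}\mathbf A(\mathbf x_j)$ over $k_1<i\le K_0$. By Bernstein's inequality, the largest of the $n$ errors is $o_p(1)$. The candidate $\hat{\mathbf a}$ with the largest estimate thus has $E\mathbf w^{\rm T}\hat{\mathbf a}\ge V-C\gamma-o(1)$.

This candidate has norm at most one and uses only the first $k$ observations and independent randomization. Hence $E\mathbf w^{\rm T}\hat{\mathbf a}=E\mathbf a_k^{\rm T}\hat{\mathbf a}\le E|\mathbf a_k|=E\sqrt q+o(1)$, which proves (c). $\square$

**Lemma 4.** Let $\gamma,\gamma',c\in(0,1)$. There is $J$, depending only on these constants and $\theta$, with the following property. For each $(\lambda,b)\in\mathcal G$ and nonrandom $k'<k\le K$ with $k-k'\ge cn$, with probability at least $1-\gamma'-o(1)$,
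$$
\frac1{k-k'}\log\frac{Z_k}{Z_{k'}}\le-H\Big(\frac{b^2}{1+\lambda^2\theta_{\mathcal U}}\Big)+4\gamma .
$$

*Proof.* Condition on $\mathbf w$. Let $E_*$ denote expectation over a fresh pair $(z,\tilde{\mathbf Y})$ from (2), and let $g$ be the standard Cauchy density. Put
$$
h_t(z\mid\tilde{\mathbf Y})=\int\phi_\tau(z-\tilde{\mathbf Y}^{\rm T}\mathbf v)\,\rho_t(d\mathbf v),\qquad\ell_t=E_*\log\{h_t(z\mid\tilde{\mathbf Y})+\gamma g(z)\}.
$$
The logarithm lies between $\log\{\gamma g(z)\}$ and $0$. Its second moment is therefore bounded, and $\ell_t\in[-M_0,0]$ for a constant $M_0=M_0(\theta,\gamma)$.

Let $\bar\ell$ be the average of $\ell_t$ over $k'\le t<k$. Since $Z_{t+1}/Z_t=h_t(z_{t+1}\mid\tilde{\mathbf Y}_{t+1})$, the martingale variance bound gives, with high probability,
$$
(k-k')^{-1}\log(Z_k/Z_{k'})\le\bar\ell+\gamma . \tag{B5}
$$
At least a fraction $\gamma/(M_0+\gamma)$ of these times have $\ell_t\ge\bar\ell-\gamma$. The rule draws such a time except with probability at most $\{1-c\gamma/(M_0+\gamma)\}^J$.

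Take the first such drawn time $t$, and let $\mathbf v_1,\ldots,\mathbf v_J$ be its portfolios. Put $\hat h=J^{-1}\sum_j\phi_\tau(z-\tilde{\mathbf Y}^{\rm T}\mathbf v_j)$. Then
$$
\ell_t\le E_*\log(\hat h+\gamma g)+E_*\frac{|\hat h-h_t|}{\gamma g}. \tag{B6}
$$
Because $0\le\phi_\tau\le1$, the last term has mean at most $\pi(1+b^2)/(\gamma\sqrt J)$ over the portfolio draws. For large $J$, with probability at least $1-\gamma'$, a suitable time is drawn and this term is at most $\gamma$.

The function $(\hat h+\gamma g)/(1+\gamma)$ is a conditional density for $z$ that depends on $\tilde{\mathbf Y}$ only through its projection on $\mathcal U$. By (2), the true conditional law of $z$ given that projection is Gaussian with variance $b^2/(1+\lambda^2\theta_{\mathcal U})$. Nonnegativity of relative entropy gives
$$
E_*\log(\hat h+\gamma g)\le\gamma-H\Big(\frac{b^2}{1+\lambda^2\theta_{\mathcal U}}\Big).
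$$
Combining this with (B5), (B6) and $\bar\ell\le\ell_t+\gamma$ proves the lemma. $\square$

## References

Ao, M., Li, Y., and Zheng, X. (2019), "Approaching Mean-Variance Efficiency for Large Portfolios," *Review of Financial Studies*, 32, 2890–2919.

Britten-Jones, M. (1999), "The Sampling Error in Estimates of Mean-Variance Efficient Portfolio Weights," *The Journal of Finance*, 54, 655–671.

Catoni, O. (2004), *Statistical Learning Theory and Stochastic Optimization*, Berlin: Springer.

Celentano, M., Montanari, A., and Wei, Y. (2023), "The Lasso With General Gaussian Designs With Applications to Hypothesis Testing," *The Annals of Statistics*, 51, 2194–2220.

Chopra, V. K., and Ziemba, W. T. (1993), "The Effect of Errors in Means, Variances, and Covariances on Optimal Portfolio Choice," *Journal of Portfolio Management*, 19, 6–11.

Cover, T. M. (1991), "Universal Portfolios," *Mathematical Finance*, 1, 1–29.

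Didisheim, A., Ke, S., Kelly, B. T., and Malamud, S. (2023), "Complexity in Factor Pricing Models," NBER Working Paper 31689.

El Alaoui, A., and Krzakala, F. (2018), "Estimation in the Spiked Wigner Model: A Short Proof of the Replica Formula," in *IEEE International Symposium on Information Theory*.

El Karoui, N. (2010), "High-Dimensionality Effects in the Markowitz Problem and Other Quadratic Programs With Linear Constraints: Risk Underestimation," *The Annals of Statistics*, 38, 3487–3566.

Fan, J., Fan, Y., and Lv, J. (2008), "High Dimensional Covariance Matrix Estimation Using a Factor Model," *Journal of Econometrics*, 147, 186–197.

Fan, J., Weng, H., and Zhou, Y. (2021), "Optimal Estimation of Functionals of High-Dimensional Mean and Covariance Matrix," arXiv:1908.07460.

Fisher, R. A. (1938), "The Statistical Utilization of Multiple Measurements," *Annals of Eugenics*, 8, 376–386.

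Franz, S., and Parisi, G. (1995), "Recipes for Metastable States in Spin Glasses," *Journal de Physique I*, 5, 1401–1415.

Han, Q. (2023), "Noisy Linear Inverse Problems Under Convex Constraints: Exact Risk Asymptotics in High Dimensions," *The Annals of Statistics*, 51, 1611–1638.

Kan, R., and Zhou, G. (2007), "Optimal Portfolio Choice With Parameter Uncertainty," *Journal of Financial and Quantitative Analysis*, 42, 621–656.

Lamoureux, C. G. (2026), "The Gibbs Posterior and Parametric Portfolio Choice," arXiv:2603.02455.

Ledoit, O., and Wolf, M. (2017), "Nonlinear Shrinkage of the Covariance Matrix for Portfolio Selection: Markowitz Meets Goldilocks," *Review of Financial Studies*, 30, 4349–4388.

Li, G., Huang, L., Yang, J., and Zhang, W. (2021), "A Synthetic Regression Model for Large Portfolio Allocation," *Journal of Business & Economic Statistics*, doi:10.1080/07350015.2021.1961787.

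Markowitz, H. M. (1952), "Portfolio Selection," *The Journal of Finance*, 7, 77–91.

Merton, R. C. (1980), "On Estimating the Expected Return on the Market: An Exploratory Investigation," *Journal of Financial Economics*, 8, 323–361.

Pav, S. E. (2014), "Bounds on Portfolio Quality," arXiv:1409.5936.

Reeves, G., and Pfister, H. D. (2019), "The Replica-Symmetric Prediction for Random Linear Estimation With Gaussian Matrices Is Exact," *IEEE Transactions on Information Theory*, 65, 2252–2283.

Thrampoulidis, C., Oymak, S., and Hassibi, B. (2015), "Regularized Linear Regression: A Precise Analysis of the Estimation Error," in *Proceedings of the 28th Conference on Learning Theory*, 1683–1709.
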